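\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Leb}{\mathrm{Leb}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{A One-Switch Proof of Invariance for the Zig-Zag Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zig-Zag sampling, with or without sub-sampling of the data, rests on a theorem of Bierkens, Fearnhead and Roberts: a pointwise identity for the switching rates makes the target distribution invariant. The formal calculation behind this theorem is short, but it is usually justified through the domain or a core of the generator. We give a half-page proof that works directly from the construction of the process. We condition on the first switch, apply an integrating factor along one straight line, and integrate over all lines. The only analytic tools are the product rule in one variable and Fubini's theorem. The hypotheses are the original ones: a continuously differentiable log density and continuous rates, with no growth or moment condition on the rates. The same calculation gives a necessary and sufficient condition for invariance when the log density is only locally Lipschitz. We also give direct proofs of uniqueness for positive rates and of the exactness of sub-sampling.
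\end{abstract}

\noindent\emph{MSC:} Primary 60J25; secondary 65C05, 62F15.\\
\emph{Keywords:} MCMC, piecewise deterministic Markov process, Zig-Zag process, invariant distribution, sub-sampling.

\section{Introduction}

The first thing to be proved about a Markov chain Monte Carlo method is that it preserves its target. For a Metropolis--Hastings chain, detailed balance settles this in a few lines. Samplers built on piecewise deterministic Markov processes (PDMPs) are harder to handle. They are specified by rates and not by a transition kernel, and their semigroups do not smooth the functions on which they act.

The Zig-Zag process is a leading example. Building on the one-dimensional process of \citet{BR17}, it was introduced in general dimension by \citet{BFR19}, henceforth BFR. Their central result, Theorem~2.2, identifies an invariant distribution $\mu$ from an identity for the switching rates. Their Theorem~4.1, that sub-sampling causes no bias, is an application of it. The original argument checks by integration by parts that $\int Lf\,d\mu=0$, where $L$ is the generator. This is easy for smooth $f$ with compact support. The work lies in passing from such an identity to invariance, and several ways of doing or avoiding this are known.

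One is to show that smooth functions form a core for $L$. \citet{DGM21} develop this approach for general PDMPs, and \citet{AL21} apply it to the Zig-Zag process under further assumptions. \citet{Hol21} presents a shorter version, which goes through the Feller property, differentiability of the semigroup in the initial point, and two approximation steps.

The two arguments closest to ours avoid cores. \citet{CPWF24} verify $\int Lf\,d\mu=0$ on the whole domain of the strong generator. They integrate by parts along the flow, using the description of the extended generator in \citet[Theorem~26.14]{Dav93}, and conclude by martingale and semigroup arguments. For the Bouncy Particle Sampler, \citet[Lemma~1]{DBD19} compute an invariant measure of the embedded jump chain and return to continuous time by a theorem of \citet{Cos90}. Both arguments assume that the total jump rate is $\mu$-integrable, which the hypotheses of BFR do not imply (Example~\ref{ex:infinite}). We also mention the derivation of a forward equation for the Bouncy Particle Sampler in the supplement to \citet{BVD18}, and the work of \citet{LP13} and \citet{CPS25} on time reversal, which starts from a known invariant distribution.

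This paper proves the theorem of BFR under its original hypotheses, with no generator and no result from the general theory of Markov processes. The idea is to differentiate in the one direction where regularity comes for free. Move the starting point backwards along its line of flight while increasing the time horizon at the same speed. The equation obtained by conditioning on the first switch then exhibits the expectation of any bounded measurable test function, up to an explicit factor, as an indefinite integral. After weighting by the target density, the integrand cancels on summing over velocities.

The ingredients have precedents. The first-jump equation and absolute continuity along the flow are basic to \citet{Dav93}, and writing a transport equation along characteristics is the mild formulation of kinetic theory \citep[e.g.][]{DL89}. Our integrating factor is the Zig-Zag version of an identity in the proof of \citet[Lemma~1]{DBD19}, and the final cancellation is the one in the generator calculation of BFR. Our contribution is to show that these steps, with the bounded speed of the process, are already a complete proof.

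That proof is in Section~\ref{sec:invariant} and depends only on the construction in Section~\ref{sec:construction}. Section~\ref{sec:nonsmooth} records a stronger statement given by the same calculation. Sections~\ref{sec:ergodicity} and~\ref{sec:subsampling} prove the other two theorems of BFR.

\subsection{Notation}

We mostly follow the notation of BFR. The state space is $E=\R^d\times\{-1,+1\}^d$, with elements $(\xi,\theta)$, and $\mu_0$ is the product of Lebesgue measure and counting measure. The vector $F_i[\theta]$ is $\theta$ with the sign of its $i$-th entry changed. Functions of $\xi$ are also regarded as functions on $E$. We write $(a)^+=\max(a,0)$ and $\nu(f)=\int f\,d\nu$.

\section{The Zig-Zag process}

Let $\lambda_1,\dots,\lambda_d:E\to[0,\infty)$ be continuous. The Zig-Zag process $(\Xi(t),\Theta(t))$ has position $\Xi$ and velocity $\Theta$, and $\lambda_i$ is the rate at which $\Theta$ jumps to $F_i[\Theta]$. For $g:E\to\R$ put
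\begin{gather*}
\Lambda(\xi,\theta):=\sum_{i=1}^d\lambda_i(\xi,\theta),\qquad
\Lambda^*(\xi,\theta):=\sum_{i=1}^d\lambda_i(\xi,F_i[\theta]),\\
Sg(\xi,\theta):=\sum_{i=1}^d\lambda_i(\xi,\theta)\,g(\xi,F_i[\theta]).
\end{gather*}

\subsection{Construction}\label{sec:construction}

From the state $(\xi,\theta)$, draw independent standard exponential variables $\varepsilon_1,\dots,\varepsilon_d$ and set
\[
\tau_i:=\inf\Big\{t\ge0:\int_0^t\lambda_i(\xi+r\theta,\theta)\,dr\ge\varepsilon_i\Big\}\in(0,\infty].
\]
Move with velocity $\theta$ until the smallest of these times, switch the corresponding component of $\theta$, and repeat with fresh exponential variables. Thus the first switch occurs in $ds$ and affects component $i$ with probability
\begin{equation}\label{eq:first-law}
\lambda_i(\xi+s\theta,\theta)\,e^{-\int_0^s\Lambda(\xi+r\theta,\theta)\,dr}\,ds .
\end{equation}

Until time $t$ the position stays in $\xi+[-t,t]^d$, where the rates are bounded by some $C>0$. Each flight completed by then lasts at least $\min_i\varepsilon_i/C$. These lower bounds are i.i.d.\ and positive, so almost surely the switches do not accumulate.

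For bounded Borel $f$ let $P^tf(\xi,\theta):=\E_{(\xi,\theta)}f(\Xi(t),\Theta(t))$. This is jointly measurable in $(t,\xi,\theta)$, because the state at time $t$ is a measurable function of these variables and the exponential draws. The construction restarts at the first switch, so by \eqref{eq:first-law} the function $u_t=P^tf$ satisfies
\begin{equation}\label{eq:first-switch}
\begin{split}
u_t(\xi,\theta)={}&e^{-\int_0^t\Lambda(\xi+r\theta,\theta)\,dr}f(\xi+t\theta,\theta)\\
&+\int_0^t e^{-\int_0^s\Lambda(\xi+r\theta,\theta)\,dr}\,Su_{t-s}(\xi+s\theta,\theta)\,ds .
\end{split}
\end{equation}
A finite measure $\nu$ is \emph{invariant} if $\nu P^t=\nu$ for all $t\ge0$.

\subsection{Invariant distribution}\label{sec:invariant}

The following are Assumption~2.1 and Theorem~2.2 of BFR.

\begin{assumption}\label{ass:rates}
There is a function $\Psi\in C^1(\R^d)$, with $e^{-\Psi}$ integrable, such that
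\begin{equation}\label{eq:rates}
\lambda_i(\xi,\theta)-\lambda_i(\xi,F_i[\theta])=\theta_i\,\partial_i\Psi(\xi),\qquad (\xi,\theta)\in E,\quad i=1,\dots,d.
\end{equation}
\end{assumption}

Let $\mu$ be the probability distribution on $E$ whose density with respect to $\mu_0$ is $\rho:=e^{-\Psi}/\mu_0(e^{-\Psi})$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:rates}, $\mu$ is invariant for the Zig-Zag process with rates $(\lambda_i)_{i=1}^d$.
\end{theorem}

\begin{proof}
Let $f$ be bounded and Borel with compact support, and let $u_t=P^tf$. Such functions determine a probability measure, so it suffices to show that $\mu(u_t)=\mu(f)$.

Fix $(y,\theta)\in E$ and put $z_t:=(y-t\theta,\theta)$ and $H(t):=\int_0^t\Lambda(z_r)\,dr$. The process started at $z_t$ is at $z_{t-s}$ at time $s$ if it has not yet switched. So \eqref{eq:first-switch} at the point $z_t$, after the substitution $s\mapsto t-s$, reads
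\begin{equation}\label{eq:line}
e^{H(t)}u_t(z_t)=f(z_0)+\int_0^te^{H(s)}\,Su_s(z_s)\,ds .
\end{equation}
In particular the left side is locally absolutely continuous in $t$. Summing \eqref{eq:rates} over $i$ gives $\Lambda-\Lambda^*=\theta\cdot\nabla\Psi$, and hence
\begin{equation}\label{eq:factor}
\frac{d}{dt}\log\big(\rho(z_t)e^{-H(t)}\big)=\theta\cdot\nabla\Psi(y-t\theta)-\Lambda(z_t)=-\Lambda^*(z_t).
\end{equation}
Multiply \eqref{eq:line} by $\rho(z_t)e^{-H(t)}$. By the product rule,
\begin{equation}\label{eq:weighted}
(\rho u_t)(z_t)-(\rho f)(z_0)=\int_0^t\big[\rho\,(Su_s-\Lambda^*u_s)\big](z_s)\,ds .
\end{equation}

Now integrate over $(y,\theta)$ with respect to $\mu_0$. Since the speed is bounded, the functions $u_s$, $0\le s\le t$, vanish outside a common compact set. The integrand in \eqref{eq:weighted} is therefore bounded and compactly supported in $(s,y,\theta)$, and Fubini's theorem applies. Each map $(y,\theta)\mapsto(y-s\theta,\theta)$ preserves $\mu_0$, so
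\[
\mu(u_t)-\mu(f)=\int_0^t\!\int_{\R^d}\rho(\xi)\sum_{i=1}^d\sum_{\theta}
\Big\{\lambda_i(\xi,\theta)u_s(\xi,F_i[\theta])-\lambda_i(\xi,F_i[\theta])u_s(\xi,\theta)\Big\}\,d\xi\,ds .
\]
The expression in braces changes sign under $\theta\mapsto F_i[\theta]$. Its sum over $\theta$ is therefore zero.
\end{proof}

The proof integrates the rates only over compact sets. This is why it needs no moment condition, and such a condition would be a real restriction.

\begin{example}\label{ex:infinite}
Take $d=1$, $\Psi(\xi)=\xi^2+\sin(e^{\xi^2})$ and the canonical rate $\lambda_1=(\theta\Psi')^+$. Assumption~\ref{ass:rates} holds. However, $\mu(\Lambda)$ is proportional to $\int|\Psi'|e^{-\Psi}\,d\xi$, and this is infinite. Indeed $e^{-\Psi(\xi)}\ge e^{-1-\xi^2}$, and
\[
\int_0^\infty|\Psi'(\xi)|\,e^{-\xi^2}d\xi\ \ge\ \int_0^\infty2\xi\,|\cos(e^{\xi^2})|\,d\xi-1=\int_1^\infty\frac{|\cos v|}{v}\,dv-1=\infty .
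\]
\end{example}

\subsection{Non-smooth targets and a converse}\label{sec:nonsmooth}

The construction in Section~\ref{sec:construction} requires only that the rates be Borel and locally bounded. The proof extends to that setting, which includes for instance a smooth log likelihood combined with a Laplace prior.

\begin{proposition}\label{prop:general}
Let the rates be Borel and locally bounded, and let $\Psi$ be locally Lipschitz with $e^{-\Psi}$ integrable. Define $D:=\theta\cdot\nabla\Psi-\Lambda+\Lambda^*$ almost everywhere. For every bounded Borel $f$ with compact support,
\begin{equation}\label{eq:defect}
\mu(P^tf)-\mu(f)=\int_0^t\mu(D\,P^sf)\,ds .
\end{equation}
Moreover, $\mu$ is invariant if and only if $D=0$ $\mu_0$-almost everywhere.
\end{proposition}

\begin{proof}
Equation \eqref{eq:line} is unchanged, and $t\mapsto\rho(z_t)e^{-H(t)}$ is locally Lipschitz. A locally Lipschitz function is differentiable almost everywhere (Rademacher's theorem). By Fubini's theorem, for almost every $(y,\theta)$ the function $\Psi$ is differentiable at $y-t\theta$ for almost every $t$. For these $(y,\theta)$, \eqref{eq:factor} holds for almost every $t$ with $D-\Lambda^*$ in place of $-\Lambda^*$. This adds $\rho Du_s$ to the integrand in \eqref{eq:weighted}. Since $D$ is locally bounded, we can integrate as before and obtain \eqref{eq:defect}.

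If $D=0$, invariance follows. Conversely, let $\mu$ be invariant and let $f$ be continuous with compact support. As $s\downarrow0$ we have $P^sf\to f$ pointwise and boundedly, with supports in a fixed compact set. Dividing \eqref{eq:defect} by $t$ and letting $t\downarrow0$ gives $\mu(Df)=0$. As $f$ is arbitrary and $\rho>0$, it follows that $D=0$ almost everywhere.
\end{proof}

The condition $D=0$ is the familiar stationary forward equation \citep[see e.g.][]{FBPR18}. The point of the proposition is how little regularity is needed for this equation to be equivalent to invariance.

\subsection{Ergodicity for positive rates}\label{sec:ergodicity}

BFR obtain the next result, their Theorem~2.10, by a Girsanov comparison with a Zig-Zag process for a Gaussian target. It can also be read off from \eqref{eq:first-law}. We borrow from \citet{BRZ19} the device of using trajectories on which every component switches.

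\begin{theorem}\label{thm:unique}
If every $\lambda_i$ is strictly positive on $E$, the Zig-Zag process has at most one invariant probability distribution.
\end{theorem}

\begin{proof}
Fix indices $i_1,\dots,i_k$, and consider the event that the switches in $[0,t]$ are exactly these, in this order. Iterating \eqref{eq:first-law} shows that on this event the switching times have a density on $\{0<s_1<\dots<s_k<t\}$. It is a product of rates and exponentials, hence strictly positive. In particular, from any state every velocity has positive probability at time $1$.

Next start from $(\xi,\theta)$ and consider the event that each component $i$ switches exactly once in $[0,t]$, at time $s_i$ say. Taking all $d!$ orders together, $(s_1,\dots,s_d)$ has an almost everywhere positive density on $(0,t)^d$ on this event. The final velocity is $-\theta$, and the final position has coordinates $\xi_i+\theta_i(2s_i-t)$. Hence for Borel $B\subset\R^d$,
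\begin{equation}\label{eq:reach}
\Leb\big(B\cap(\xi+(-t,t)^d)\big)>0\quad\Longrightarrow\quad P^t\big((\xi,\theta),B\times\{-\theta\}\big)>0 .
\end{equation}

Let $\nu$ be a non-zero finite invariant measure, let $\Leb(B)>0$, and fix $\theta$. By the first paragraph, $\nu(\R^d\times\{\theta\})>0$. Choose $K=[-R,R]^d$ so large that $\nu(K\times\{\theta\})>0$ and $\Leb(B\cap K)>0$. Invariance and \eqref{eq:reach} with $t>2R$ give $\nu(B\times\{-\theta\})>0$. Thus $\mu_0\ll\nu$, and so no two non-zero finite invariant measures are mutually singular.

The last step is standard. Let $\nu_1,\nu_2$ be invariant distributions and let $\eta=\nu_1\wedge\nu_2$. Then $\eta P^t\le\nu_1$ and $\eta P^t\le\nu_2$, so $\eta P^t\le\eta$, with equality because the total masses agree. The measures $\nu_1-\eta$ and $\nu_2-\eta$ are therefore invariant, mutually singular and of equal mass. Both must vanish.
\end{proof}

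\section{Error-free sub-sampling}\label{sec:subsampling}

Let $\Psi\in C^1(\R^d)$ with $e^{-\Psi}$ integrable, and suppose that $\partial_i\Psi=\frac1n\sum_{j=1}^nE_i^j$ for continuous functions $E_i^j:\R^d\to\R$. In Bayesian applications, evaluating $E_i^j$ requires only the $j$-th observation. One iteration of Algorithm~3 of BFR, from the state $(\xi,\theta)$, is as follows.
\begin{enumerate}
\item Choose continuous bounds $M_i$ such that $(\theta_iE_i^j(\xi+t\theta))^+\le M_i(t)$ for all $i$, $j$ and $t\ge0$.
\item Draw independent times $\tau_i$ with $\P(\tau_i>t)=\exp(-\int_0^tM_i)$. Let $\tau=\tau_{i_0}$ be the smallest, and move with velocity $\theta$ for time $\tau$.
\item Draw $J$ uniformly from $\{1,\dots,n\}$. Accept the proposed switch of component $i_0$ with probability $(\theta_{i_0}E_{i_0}^J(\xi+\tau\theta))^+/M_{i_0}(\tau)$.
\end{enumerate}
For the output to define a trajectory for all time, the proposal times must almost surely not accumulate. We assume this, as is implicit in BFR. It is automatic for their constant bounds (ZZ-SS) and their control variate bounds (ZZ-CV). In both cases, given the initial state, the proposal rate is bounded by a constant on each bounded time interval.

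The next result is Theorem~4.1 of BFR. We follow their reduction to Theorem~\ref{thm:main}, and write out the thinning step \citep{LS79} because the bounds may change after each rejection.

\begin{theorem}\label{thm:subsampling}
The trajectory produced by this algorithm is a Zig-Zag process with rates
\begin{equation}\label{eq:ss-rates}
\lambda_i(\xi,\theta)=\frac1n\sum_{j=1}^n\big(\theta_iE_i^j(\xi)\big)^+ ,
\end{equation}
and $\mu$ is invariant for it.
\end{theorem}

\begin{proof}
The rates \eqref{eq:ss-rates} are continuous, and they satisfy \eqref{eq:rates} because $(a)^+-(-a)^+=a$. By Theorem~\ref{thm:main}, it remains only to identify the law of the trajectory.

Start from $(\xi,\theta)$ and put $m_i(t):=\lambda_i(\xi+t\theta,\theta)$ and $m:=\sum_im_i$. Let $Q_s$ be the law of a time and an index with density $m_i(t)e^{-\int_s^tm}$ for $t>s$, any remaining mass being assigned to ``no switch''. Thus $Q_0$ is the law \eqref{eq:first-law}.

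Consider an iteration that begins at time $s$, before any acceptance. Write its bounds $M_i$ as functions of absolute time, and let $M:=\sum_iM_i$. Averaging over $J$, it ends in an acceptance at $(t,i)$ with density $m_i(t)e^{-\int_s^tM}$, and in a rejection at time $r$ with density $(M-m)(r)e^{-\int_s^rM}$. Suppose we follow a rejection at $r$ by a draw from $Q_r$. The resulting switch has density
\[
m_i(t)\,e^{-\int_s^tm}\Big[e^{-\int_s^t(M-m)}+\int_s^t(M-m)(r)\,e^{-\int_s^r(M-m)}\,dr\Big]=m_i(t)\,e^{-\int_s^tm},
\]
so its law is $Q_s$.

By induction, for every $k$ we obtain the law $Q_0$ by running the algorithm until its first acceptance or its $k$-th rejection, and in the latter case drawing from $Q_r$, where $r$ is the time of that rejection. This modification can affect the first switch within $[0,t]$ only if the $k$-th proposal occurs by time $t$. The probability of that event tends to zero as $k\to\infty$. Hence the first accepted switch has law $Q_0$. The same argument applies after each acceptance, conditionally on the past, so the accepted switches follow the construction of Section~\ref{sec:construction}.
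\end{proof}

\section{Discussion}

The generator calculation is meant to express that $\frac{d}{dt}\mu(P^tf)=0$. Carried out literally, it calls for both $\partial_tP^tf$ and $\theta\cdot\nabla P^tf$, and the study of domains and cores serves to supply these derivatives or to approximate them. Only their difference is needed, and \eqref{eq:line} provides it for every bounded measurable $f$. Translation invariance of Lebesgue measure then does the job of integration by parts in space.

Two features of the Zig-Zag process keep the argument short: its speed is bounded, and a switch does not change the position. Together they confine all integrals to compact sets. Samplers with unbounded velocities would need a further integrability or truncation argument, and discontinuous targets produce boundary terms, as in \citet{CPWF24}. We have not treated these cases. Nor does our argument identify a core, which remains useful for other purposes such as the comparison of asymptotic variances \citep{AL21}. Finally, the super-efficiency analysis of BFR is an informal scaling argument, separate from their three theorems, and we make no claim about it.

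\end{document}
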